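\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{plain}
\newtheorem{teo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ceq}{\coloneqq}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diam}{diam}

\title[The diameter of balls below $C^{1,1}$]{The diameter of sub-Riemannian balls below $C^{1,1}$: collapse of geodesics and the exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

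\begin{abstract}
We prove that, for $\alpha<1/2$ and a Baire generic $C^{1,\alpha}$ Riemannian or contact sub-Riemannian metric on a closed manifold, the centers of the balls whose diameter is twice the radius form a set of Hausdorff dimension one. Equivalently, all length minimizers run, apart from their endpoints, inside a single set of dimension one. The exponent is sharp for Riemannian metrics in dimension $n=2,3,4$: whenever $\alpha>\max\{1/2,1-2/n\}$, the small balls around almost every point have diameter exactly twice the radius.
\end{abstract}

\maketitle

\section{Introduction}
This paper shows that, once the regularity of a metric drops below $C^{1,1/2}$, the identity $\diam(B(p,r))=2r$ typically survives only on a one-dimensional set of centers. We call a metric on a distribution \emph{ideal} if it is smooth and has no nonconstant abnormal minimizers.

\begin{teo}\label{teo_collapse}
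Let $M$ be a closed connected manifold of dimension $n\geq2$, and let $\Delta$ be a smooth bracket-generating distribution on which the ideal metrics are dense among the smooth ones. Let $0<\alpha<1/2$, and let $\cM^\alpha$ be the closure of the smooth metrics in the space of $C^{1,\alpha}$ metrics on $\Delta$. Then, for every $g$ in a dense $G_\delta$ subset of $\cM^\alpha$, the set
\[
F(g)\ceq\{p\in M:\ \diam(B(p,r))=2r\text{ for some }r>0\}
\]
has Hausdorff dimension $1$.\footnote{With respect to the Carnot-Carath\'eodory distance, and hence also with respect to any Riemannian distance.} In particular, for almost every $p\in M$,
\[
\diam(B(p,r))<2r\qquad\text{for every }r>0.
\]
\end{teo}

The assumption on $\Delta$ holds in the Riemannian case $\Delta=TM$ and for contact (more generally, fat) distributions, where every smooth metric is ideal. By a theorem of Y.~Chitour, F.~Jean and E.~Tr\'elat \cite{CJT} (see \cite[Proposition~14]{BR}) and the Kuratowski--Ulam theorem, it also holds for a generic distribution of rank at least~$3$. Passing to universal covers gives complete examples on $\R^n$ and on the Heisenberg groups, arbitrarily close to the standard metrics.

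The diameter of small balls enters the work of S.~Don and V.~Magnani on the measure of hypersurfaces; they proved that $\diam(B(p,r))/2r\to1$ as $r\to 0$ in smooth equiregular manifolds \cite[Theorem~1.3]{DM}. M.~Di Marco, G.~Somma and D.~Vittone \cite{DSV} extended this to continuous structures and obtained, for $C^{1,1}$ structures, the exact identity at every point and for all small radii. Di Marco and Somma \cite[Theorem~1.3]{DS} then constructed a metric on $\R^2$, of class $C^{1,\alpha}$ for all $\alpha<1$, for which the identity fails at the origin; as they report, such examples had been asked for by R.~Montgomery. Their metric is smooth elsewhere, so the origin is the only exceptional point. This leaves open whether the identity persists \emph{almost everywhere} below $C^{1,1}$. We know of no earlier $C^1$ metric for which it fails, for all radii, on a set of positive measure.

To prove Theorem~\ref{teo_collapse} we multiply a smooth metric by a conformal factor that oscillates with wavelength $\la$ inside finitely many thin slabs. The wave fronts are so curved that every minimizer crossing a slab is tangent to one of them. By stationary phase, a wave of amplitude $A$ changes lengths by almost $A\la^{1/2}$, whereas displacing a minimizer by $\la$ costs only $\la^2$. Hence an amplitude slightly larger than $\la^{3/2}$ forces minimizers into the troughs of the wave, and those that choose the same troughs are squeezed together. This last mechanism is that of the anti-integrable limit of S.~Aubry and G.~Abramovici \cite{AA}. Perturbations that are small in $C^1$ and large in $C^2$ are also used in \cite{DS}, and the half derivative produced by a turning point appears in an example of N.~Champagnat and P.-E.~Jabin \cite[Section~3]{CJ}. The proof is given in Section~\ref{sec_collapse}.

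Since $F(g)$ is the union of the interiors of all minimizers, we obtain the following statement. It contrasts with \cite[Corollary~1.2]{DSV}, which provides a minimizer through each point of a $C^{1,1}$ manifold.

\begin{cor}\label{cor_frame}
For a generic $g$ as in Theorem~\ref{teo_collapse}, one set of Hausdorff dimension $1$ contains every length-minimizing curve, except possibly for its endpoints. In particular, the midpoints of the minimizers joining any two disjoint sets form a set of dimension at most $1$.
\end{cor}

Thus no geodesic Brunn--Minkowski inequality such as \cite[Theorem~7]{BR} holds for these metrics, whatever the positive distortion coefficients. In random geometry $F(g)$ is called the \emph{geodesic frame}; it has dimension one for the Brownian map \cite{MQ} and for Liouville quantum gravity \cite{BK}. Those spaces are fractal, while here the same collapse occurs with H\"older continuous Christoffel symbols. On a typical convex surface the frame is meager, by a theorem of T.~Zamfirescu \cite{Z}, but it still has full measure \cite{OS}.

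The second main result shows that the exponent $1/2$ marks a real transition. It applies to every metric in the class, with no genericity assumption.

\begin{teo}\label{teo_ae}
Let $g$ be a $C^{1,\alpha}$ Riemannian metric on a smooth manifold $M$ of dimension $n\ge2$, where $\max\{\frac12,1-\frac2n\}<\alpha<1$. Then, for every compact set $K\subseteq M$ there exists $C>0$ such that
\[
\operatorname{vol}\{p\in K:\ \diam(B(p,r))<2r\}\leq Cr^2\qquad\text{for every }r>0.
\]
More precisely, outside a set of Liouville measure at most $Cr^2$, every unit vector over $K$ is the velocity, at the midpoint, of a minimizer of length $2r$. In particular, for almost every $p\in M$ one has $\diam(B(p,r))=2r$ for all sufficiently small $r$.
\end{teo}

For $n=2,3,4$, therefore, the frame of a generic Riemannian metric jumps from dimension one to full measure as $\alpha$ crosses $1/2$. We do not settle the endpoint $\alpha=1/2$, the range $1/2<\alpha\le 1-2/n$ when $n\geq5$, or the critical exponent of contact structures.

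For every $\alpha<1$, solutions of the geodesic equation may fail to be locally minimizing \cite{HW,SS}. Our proof of Theorem~\ref{teo_ae}, in Section~\ref{sec_ae}, replaces the calibrations of \cite{DSV} by a curved version of the velocity averaging lemma \cite{GLPS}. The idea of integrating the oscillations of a rough force along trajectories comes from \cite{CJ}, where a flow is constructed for Newton's equation with a bounded $H^{3/4}$ force, and our use of averages along perturbed curves is in the spirit of \cite{CG}. A flow is not enough for our purposes, because a typical geodesic has to be compared with \emph{every} competitor, however exceptional. This comparison is Lemma~\ref{lem_taylor}, the only place where the dimension restricts $\alpha$.

Finally, Theorem~\ref{teo_collapse} is false without an assumption on $\Delta$. In Appendix~\ref{app_engel} we adapt an argument of W.~Liu and H.~Sussmann \cite{LS} to prove that abnormal curves can preserve the identity far below $C^1$.

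\begin{prop}\label{prop_engel}
Let $g$ be a $C^{0,2/3}$ metric on a smooth Engel distribution. Then each point has a neighbourhood $U$ such that $\diam(B(q,r))=2r$ for all $q\in U$ and all $r$ below a positive constant depending on $U$.
\end{prop}

\section{Proof of Theorem\texorpdfstring{~\ref{teo_collapse}}{ 1.1}}\label{sec_collapse}
In this section $M$, $\Delta$ and $\alpha$ are as in Theorem~\ref{teo_collapse}. Throughout the paper $m\ceq n-1$. We write $L_g$ and $d_g$ for the length and the Carnot-Carath\'eodory (CC) distance of a continuous metric $g$ on $\Delta$.

\begin{defi}
For $r>0$, we denote by $\Gamma_r(g)$ the set of curves $c:[-r,r]\to M$ such that $d_g(c(s),c(s'))=|s-s'|$ for all $s,s'$. For a closed set $\cU\subseteq C^0([-r,r];M)$ we let
\[
F_r(g)\ceq\{c(0):c\in\Gamma_r(g)\},\qquad F_r(g,\cU)\ceq\{c(0):c\in\Gamma_r(g)\cap\cU\}.
\]
\end{defi}

As $(M,d_g)$ is a compact geodesic space, $\diam(B(p,r))=2r$ if and only if the closed ball contains two points at distance $2r$, that is, if and only if $p\in F_r(g)$. Hence
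\begin{equation}\label{eq_frame}
F(g)=\bigcup_{j\geq1}F_{1/j}(g)
\end{equation}
is the union of the interiors of all minimizers, and Corollary~\ref{cor_frame} follows from Theorem~\ref{teo_collapse}.

By the Arzel\`a--Ascoli theorem, if $g_j\to g$ uniformly and $c_j\in\Gamma_r(g_j)$, then a subsequence of $(c_j)$ converges to an element of $\Gamma_r(g)$. So $\Gamma_r(g)$ and $F_r(g,\cU)$ are compact and upper semicontinuous in $g$. All the distances $d_g$ are bi-Lipschitz equivalent; we fix one and denote by $\cH^\beta_\infty$ its $\beta$-dimensional Hausdorff content. Since the content can be computed with open covers,
\begin{equation}\label{eq_open}
\{g\in\cM^\alpha:\cH^\beta_\infty(F_r(g,\cU))<\delta\}\quad\text{is open for all }r,\beta,\delta>0\text{ and all closed }\cU.
\end{equation}

We recall some facts about a smooth metric $g$; see \cite[Section~2]{BR}. Let $(X_i)$ be a local orthonormal frame and let $c$ be a unit speed minimizer, with $\dot c=\sum u_iX_i(c)$. By the Pontryagin maximum principle there are a number $\nu\geq0$ and a Lipschitz lift $\Xi$ of $c$ to $T^*M$, not both zero, such that in coordinates
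\begin{equation}\label{eq_pmp}
\dot\Xi=-\sum_iu_i\,\Xi\, DX_i(c),\qquad\langle\Xi,X_i(c)\rangle=\nu u_i.
\end{equation}
The lift is \emph{abnormal} if $\nu=0$ and \emph{normal} if $\nu=1$. A normal lift is a trajectory of the Hamiltonian $H=\frac12\sum\langle\Xi,X_i\rangle^2$ on the level $H=\frac12$. If $g$ is ideal, each nonconstant minimizer has exactly one normal lift, as the difference of two would be abnormal. The following result is classical in the Riemannian case; in general, see \cite[Theorems~17 and~19]{BR}.\footnote{For the uniqueness claim, a second minimizer from $P$ to $Q$ would produce two distinct minimizers with a common initial arc. Their normal lifts would agree on that arc, and therefore everywhere.}

\begin{teo}\label{teo_ideal}
Let $g$ be ideal and let $P\ne Q$ be interior points of a minimizer. Then the arc between them is the only minimizer from $P$ to $Q$, the two points are not conjugate along it, and $d_g$ is smooth near $(P,Q)$.
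\end{teo}

\begin{lem}\label{lem_lifts}
Let $g_j$ be smooth metrics converging in $C^1$ to an ideal metric $g$. Let $c_j$ be unit speed $g_j$-minimizers that converge uniformly, after an affine identification of their domains, to a nonconstant curve $c$. Then for large $j$ the $c_j$ have normal lifts, which converge uniformly to the normal lift of $c$. In particular $c_j\to c$ in $C^1$.
\end{lem}

\begin{proof}
The curve $c$ is a $g$-minimizer, and the orthonormal frames can be chosen to converge in $C^1$. Take $(\nu_j,\Xi_j)$ as in \eqref{eq_pmp}, normalized by $\nu_j+\max|\Xi_j|=1$. The $\Xi_j$ are equi-Lipschitz. So any subsequence has a further subsequence along which $\nu_j\to\nu$, $\Xi_j\to\Xi$ uniformly and the controls converge weakly. The pair $(\nu,\Xi)$ is nonzero and satisfies \eqref{eq_pmp} for $c$. As $g$ is ideal, $\nu>0$, and $\Xi_j/\nu_j$ converges to the unique normal lift $\Xi/\nu$.
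\end{proof}

We now localize. Let $r>0$, let $g_0$ be ideal and let $c_0\in\Gamma_r(g_0)$. Choose $\rho\in(0,r/4)$ and coordinates $(t,x)\in\R\times\R^m$, with range containing $\{|t|\le4,\ |x|\le2\}$, such that $c_0(s)=(s/\rho,0)$ for $|s|\le3\rho$. By Lemma~\ref{lem_lifts} there are a closed neighbourhood $\cU$ of $c_0$ and a $C^1$-open neighbourhood $\cN$ of $g_0$ with the following property.
\begin{itemize}
\item[(P)] If $g\in\cN$ is smooth and $c\in\Gamma_r(g)\cap\cU$, then $c|_{[-3\rho,3\rho]}$ lies in the chart, satisfies $dt(\dot c)>0$, and contains the graph of a function $\gamma:[-2,2]\to\R^m$ with $|\gamma|,|\dot\gamma|\le\frac14$. The point $c(0)$ lies on the part of this graph where $|t|\le1$.
\end{itemize}

\begin{prop}\label{prop_pinch}
Let $\cU,\cN$ be as above, let $g\in\cN$ be ideal and let $\beta>1$. There exist functions $V_\la\in C^\infty(M)$ such that, setting $g_\la\ceq(1+V_\la)^2g$,
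\[
\|V_\la\|_{C^{1,\alpha}}\to0\qquad\text{and}\qquad\cH^\beta_\infty(F_r(g_\la,\cU))\to0\qquad\text{as }\la\searrow0.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{teo_collapse}]
Fix $r,\delta>0$ and $\beta>1$. By \eqref{eq_open}, the set $\mathcal O\ceq\{g\in\cM^\alpha:\cH^\beta_\infty(F_r(g))<\delta\}$ is open. Ideal metrics are dense in $\cM^\alpha$, so $\mathcal O$ is dense provided that its closure contains every ideal metric $g_0$.

Cover $\Gamma_r(g_0)$ by the interiors of finitely many sets $\cU_1,\dots,\cU_l$ as above. Choose $\cN$ so that (P) holds for each of them and $\Gamma_r(g)\subseteq\bigcup_i\cU_i$ for all $g\in\cN$. By \eqref{eq_open} and Proposition~\ref{prop_pinch}, each of the sets
\[
\{g\in\cN\cap\cM^\alpha:\cH^\beta_\infty(F_r(g,\cU_i))<\delta/l\}
\]
is open and dense in $\cN\cap\cM^\alpha$. So is their intersection, which is contained in $\mathcal O$. Hence $g_0\in\overline{\mathcal O}$.

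The space $\cM^\alpha$ is an open subset of a Banach space. Intersecting the sets $\mathcal O$ over rational $r,\delta,\beta$ and using \eqref{eq_frame}, we obtain a dense $G_\delta$ set on which $F(g)$ has dimension at most $1$. The dimension is at least $1$ because $F(g)$ contains an arc.\footnote{The same argument in the Fr\'echet space $\bigcap_{\alpha<1/2}C^{1,\alpha}$ gives examples that are of class $C^{1,\alpha}$ for all $\alpha<1/2$ at once.}
\end{proof}

It remains to prove Proposition~\ref{prop_pinch}. Let $\iota$ be the maximal step of $\Delta$, so that $d_g(P,Q)\le C|P-Q|^{1/\iota}$ on compact subsets of the chart. Fix $\ve>0$ and then an integer $N\geq2$ such that
\begin{equation}\label{eq_choice}
3\ve<\tfrac12-\alpha,\qquad \ve N(\beta-1)>2m\iota.
\end{equation}
From now on $\la$ is small. Constants may depend on $g$ and $N$, but never on $\la$. Set
\[
\kappa\ceq\la^{-\ve},\qquad\sigma\ceq\kappa^{-4},\qquad A\ceq\la^{3/2}\kappa^3,\qquad\text{so that}\qquad A\sqrt{\la\sigma}=\kappa\la^2.
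\]
Since $\ve<1/6$, the quantities $\kappa\sigma$, $\la/\sigma$, $\kappa^2\la$ and $A/\la$ tend to $0$. For integers $|k|\le2N-1$ let $t_k\ceq k/N$ and $I_k\ceq[t_k-\sigma,t_k+\sigma]$. Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$ and $\psi\in C^\infty_c(\{|x|<2\})$ equal to $1$ near $\{|x|\le1\}$, and define
\[
V(t,x)=V_\la(t,x)\ceq-A\,\psi(x)\sum_k\chi\Big(\frac{t-t_k}\sigma\Big)\sum_{i=1}^m\cos\Big(\frac{x_i-(t-t_k)^2/\sigma}{\la}+\frac\pi4\Big).
\]
We have $|D^jV|\le CA\la^{-j}$ for $j=0,1,2$, whence $\|V\|_{C^{1,\alpha}}\le C\la^{1/2-\alpha-3\ve}\to0$. In the rest of the paper, $\nabla$ denotes differentiation in $x$ only.

\begin{lem}\label{lem_phase}
Let $\gamma\in C^2(I_k;\R^m)$ and $b\in C^1(I_k)$ satisfy $|\gamma|\le1$, $|\dot\gamma|\le\frac12$ and $|\ddot\gamma|+|b|+|\dot b|\le C_0$. Put
\[
\theta_i(\gamma)\ceq\la^{-1}\max_{t\in I_k}\big(\gamma_i(t)-(t-t_k)^2/\sigma\big).
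\]
Then, with constants depending on $C_0$, for every interval $J\subseteq I_k$ we have
\begin{gather}
\Big|\int_Jb\,\nabla V(t,\gamma)\,dt\Big|\le C\kappa\la,\qquad\Big|\int_Jb\,\nabla^2V(t,\gamma)\,dt\Big|\le C\kappa,\label{eq_partial}\\
\int_{I_k}b\,V(t,\gamma)\,dt=-\sqrt\pi\,\kappa\la^2\,b(t_k)\sum_i\cos\theta_i(\gamma)+O(\la^2),\label{eq_value}\\
\int_{I_k}b\,\nabla^2V(t,\gamma)\,dt=\sqrt\pi\,\kappa\, b(t_k)\operatorname{diag}\big(\cos\theta_i(\gamma)\big)+O(1).\label{eq_hess}
\end{gather}
\end{lem}

\begin{proof}
Fix a component $\gamma_l$ and let $\varphi(t)\ceq(\gamma_l(t)-(t-t_k)^2/\sigma)/\la$ and $a(t)\ceq b(t)\chi((t-t_k)/\sigma)$. The supremum and the total variation of $a$ are bounded, and $\ddot\varphi=-2(1+O(\sigma))/(\la\sigma)$. Van der Corput's lemma \cite[Chapter~VIII, \S1.2]{St} gives $|\int_Jae^{\mathrm i\varphi}dt|\le C\sqrt{\la\sigma}$, which proves \eqref{eq_partial}.

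The maximum of $\varphi$ is attained at a critical point $t_*$ with $|t_*-t_k|\le\sigma/4$. In the variable $\tau=(t-t_*)/\sqrt{\la\sigma}$ we have $\varphi=\theta_l(\gamma)-\tau^2+O(\sigma\tau^2)$. For $|\tau|\le\kappa$ we have $a=b(t_k)+O(\sigma)$, because $\kappa\sqrt{\la\sigma}=\sigma A/\la\le\sigma/4$. On this range, replacing $ae^{\mathrm i\varphi}$ by $b(t_k)e^{\mathrm i(\theta_l(\gamma)-\tau^2)}$ changes the integral in $d\tau$ by $O(\sigma\kappa^3)=O(1/\kappa)$. On each of the two ranges $\pm\tau\geq\kappa$, the derivative $d\varphi/d\tau$ is monotone and at least $\kappa$ in modulus. These ranges thus contribute $O(1/\kappa)$, as do the tails of $\int_\R e^{-\mathrm i\tau^2}d\tau=\sqrt\pi e^{-\mathrm i\pi/4}$. Therefore
\[
\int_{I_k}ae^{\mathrm i(\varphi+\pi/4)}\,dt=\sqrt{\pi\la\sigma}\,\big(b(t_k)e^{\mathrm i\theta_l(\gamma)}+O(1/\kappa)\big).
\]
Taking real parts gives \eqref{eq_value} and \eqref{eq_hess}.
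\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_pinch}]
By compactness and upper semicontinuity, it suffices to show that each $\bar c\in\Gamma_r(g)\cap\cU$ has a closed neighbourhood $\cW$ such that $\cH^\beta_\infty(F_r(g_\la,\cU\cap\cW))\to0$. We call \emph{minimizing graphs} the functions $\gamma$ that (P) associates with the curves in $\Gamma_r(g_\la)\cap\cU\cap\cW$. By Lemma~\ref{lem_lifts}, their normal lifts are as close as we wish to the lift of $\bar c$ once $\cW$ and $\la$ are small.

\smallskip
\emph{Step 1: the equations.} Write covectors as $\xi_0\,dt+\xi\cdot dx$, and let $H$ be the Hamiltonian of $g$. Along the lift of $\bar c$ over $|t|\le 2$ we have $\partial_{\xi_0}H=dt(\dot{\bar c})>0$. Near this lift, and for $u$ near $0$, the equation $2H=(1+u)^2$ is therefore equivalent to $\xi_0+h(t,x,\xi,u)=0$ for a smooth function $h$. Normal lifts for $g_\la$ are characteristics of the hypersurface $\xi_0+h(t,x,\xi,V(t,x))=0$. Parametrized by $t$, they solve
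\begin{equation}\label{eq_ham}
\dot x=h_\xi,\qquad\dot\xi=-h_x+b\,\nabla V,\qquad\text{where }b\ceq-h_u=\frac{1+u}{\partial_{\xi_0}H},
\end{equation}
everything being evaluated at $u=V(t,x)$. The function $b$ is bounded away from zero and equals the $g$-norm of $(1,\dot x)$. Since $DV$ is bounded, so are $\ddot x$ and $\dot b$, and Lemma~\ref{lem_phase} applies.

We call \emph{free} the solutions of \eqref{eq_ham} with $V=0$ that are close to the lift of $\bar c$. They have the following properties, for times $\tau<\tau'<\tau''$ in $[-2,2]$ at mutual distance at least $1/(4N)$.
\begin{itemize}
\item[(a)] Two free solutions $X=(x,\xi)$ and $\tilde X=(\tilde x,\tilde\xi)$ satisfy
\[
\sup|X-\tilde X|\le C\big(|x(\tau)-\tilde x(\tau)|+|x(\tau')-\tilde x(\tau')|\big).
\]
\item[(b)] For points $(\tau,x)$ and $(\tau',x')$ near $\bar c$, their $g$-distance is smooth and is realized by a free solution.
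\item[(c)] If $P=(\tau,x)$, $W=(\tau',w)$ and $Q=(\tau'',x'')$ are near $\bar c$, and $\zeta$ is the free graph from $P$ to $Q$, then
\[
d_g(P,W)+d_g(W,Q)\geq d_g(P,Q)+C^{-1}|w-\zeta(\tau')|^2.
\]
\end{itemize}
Indeed, the absence of conjugate points in Theorem~\ref{teo_ideal} means that $(x(\tau),x(\tau'))$ are local coordinates on the space of free solutions, which gives (a). Property (b) follows from the same theorem and Lemma~\ref{lem_lifts}. The left-hand side in (c) is minimal at $w=\zeta(\tau')$, and its gradient in $w$ is the difference of the two momenta at $W$. When $P,W,Q$ lie on $\bar c$, a nonzero vector in the kernel of its Hessian would thus give a nonzero solution of the linearized system whose $x$-component vanishes at $\tau$ and $\tau''$. This is excluded, so the Hessian is positive definite. It remains so for nearby points, which proves (c).

Let $X=(\gamma,\xi)$ be the lift of a minimizing graph. It solves the free system up to an error $O(A)+(0,b\nabla V)$, whose integral over any interval is $O(\kappa\la)$ by \eqref{eq_partial}. By Gronwall's inequality,
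\begin{equation}\label{eq_rough}
X\text{ stays within }C\kappa\la\text{ of a free solution on }[-2,2].
\end{equation}

\smallskip
\emph{Step 2: minimizers lie in the troughs.} Fix $k$ and let $t_k^\pm\ceq t_k\pm\frac1{2N}$. Let $P,Q$ be the points of the graph of $\gamma$ over $t_k^-,t_k^+$, and let $X_0$, with $x$-component $\zeta$, be the free solution joining them. By \eqref{eq_rough} and (a),
\begin{equation}\label{eq_rough2}
|X-X_0|\le C\kappa\la.
\end{equation}
Let $b_k$ be the value of $b$ along $X$ at time $t_k$. By (c) and \eqref{eq_value},
\begin{equation}\label{eq_lower}
d_{g_\la}(P,Q)\geq d_g(P,Q)+C^{-1}|\gamma(t_k)-\zeta(t_k)|^2-\sqrt\pi\,\kappa\la^2b_k\sum_i\cos\theta_i(\gamma)-C\la^2.
\end{equation}

We now build a competitor. Choose $a\in[-\pi,\pi]^m$ with $\theta_i(\zeta)+a_i\in2\pi\mathbb Z$ for all $i$. For $|t-t_k|\le\frac1{4N}$ follow the graph $\hat\zeta$ of the free solution that takes the value $X_0(t_k)+(\la a,0)$ at $t_k$, and join its ends to $P$ and $Q$ by $g$-minimizers. By (b) these two arcs are graphs, so they do not meet the support of $V$. Also by (b), the total $g$-length is a smooth function of the vector $\la a$. It attains its minimum $d_g(P,Q)$ at $0$, and hence is at most $d_g(P,Q)+C\la^2$.

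On $I_k$ we have $\hat\zeta=\zeta+\la a+O(\la\sigma)$, so $\theta_i(\hat\zeta)\in2\pi\mathbb Z+O(\sigma)$. By \eqref{eq_rough2}, the value of $b$ along $\hat\zeta$ at $t_k$ is $b_k+O(\kappa\la)$. Thus \eqref{eq_value} yields
\[
d_{g_\la}(P,Q)\le d_g(P,Q)-\sqrt\pi\,\kappa\la^2b_k\,m+C\la^2.
\]
Comparing with \eqref{eq_lower}, we conclude that
\begin{equation}\label{eq_trough}
|\gamma(t_k)-\zeta(t_k)|\le C\la,\qquad 1-\cos\theta_i(\gamma)\le C/\kappa\quad\text{for }i=1,\dots,m.
\end{equation}

\smallskip
\emph{Step 3: there are few itineraries.} By \eqref{eq_rough2} we have $|\dot\gamma-\dot\zeta|\le C\kappa\la$, so \eqref{eq_trough} gives $|\gamma-\zeta|\le C\la+C\sigma\kappa\la\le C\la$ on $I_k$. On each of the intervals $[t_k^-,t_k-\sigma]$ and $[t_k+\sigma,t_k^+]$ the solution $X$ is free. By (a), it follows that $|X-X_0|\le C\la$ there.

Since $t_k^+=t_{k+1}^-$, the free solutions $X_0$ associated with consecutive values of $k$ differ by $O(\la)$. Hence there is a single free solution whose $x$-component is within $C\la$ of $\gamma$ at every $t_k$. In other words, the vector $(\gamma(t_k))_k$ lies within $C\la$ of a fixed Lipschitz image of a ball of $\R^{2m}$. We can therefore split the minimizing graphs into at most $C\la^{-2m}$ classes in such a way that
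\begin{equation}\label{eq_class}
|\tilde\gamma(t_k)-\gamma(t_k)|\le\la/10\qquad\text{for all $k$, whenever $\gamma,\tilde\gamma$ are in the same class.}
\end{equation}

\smallskip
\emph{Step 4: each class is very thin.} Let $(\gamma,\xi)$ and $(\tilde\gamma,\tilde\xi)$ be the lifts of two graphs in the same class, and set
\[
y\ceq\tilde\gamma-\gamma,\qquad q\ceq\tilde\xi-\xi,\qquad Y_k\ceq\max_{I_k}|y|,\qquad Q_k\ceq\max_{I_k}|q|.
\]
From \eqref{eq_rough}, \eqref{eq_class} and (a) we get $|\dot y|\le C\kappa\la$, and hence $Y_k\le\la/5$. So $|\theta_i(\gamma+sy)-\theta_i(\gamma)|\le1/5$ for $s\in[0,1]$, and \eqref{eq_trough} gives $\cos\theta_i(\gamma+sy)\geq1/2$ in every slab. Subtracting the equations \eqref{eq_ham} we find
\begin{equation}\label{eq_lin}
\dot y=O(|y|+|q|),\qquad\dot q=B(t)y+O(|y|+|q|),\qquad B(t)\ceq b(t)\int_0^1\nabla^2V(t,\gamma+sy)\,ds,
\end{equation}
with $b$ evaluated along $(\gamma,\xi)$. Apply Lemma~\ref{lem_phase} to the curves $\gamma+sy$. It shows that $|\int_JB|\le C\kappa$ for every interval $J\subseteq I_k$, and that $\int_{I_k}B$ is diagonal with entries at least $\kappa/C$.

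The total variation of $y$ on $I_k$ is at most $C\sigma(Y_k+Q_k)$. Integrating \eqref{eq_lin} by parts, for $[\tau,\tau']\subseteq I_k$ we obtain
\begin{equation}\label{eq_kick}
q(\tau')-q(\tau)=\Big(\int_\tau^{\tau'}B\,dt\Big)y(t_k)+O\big(\kappa\sigma(Y_k+Q_k)\big).
\end{equation}
Let $q_k\ceq|q(t_k-\sigma)|+|q(t_k+\sigma)|$. As $\kappa\sigma\to0$, formula \eqref{eq_kick} first gives $Q_k\le C(q_k+\kappa Y_k)$. Applied to the whole of $I_k$, it then gives
\[
\kappa Y_k\le\kappa|y(t_k)|+C\kappa\sigma(Y_k+Q_k)\le Cq_k+C\kappa\sigma(Y_k+Q_k)\le Cq_k+C(\kappa\sigma)\,\kappa Y_k,
\]
that is, $\kappa Y_k\le Cq_k$. Between consecutive slabs both solutions are free, so (a) implies $q_k\le C(Y_{k-1}+Y_k+Y_{k+1})$. Therefore
\[
Y_k\le\frac C\kappa\max\{Y_{k-1},Y_{k+1}\}\qquad\text{for }|k|\le2N-2.
\]
Iterating $N-1$ times, we get $Y_k\le C\kappa^{1-N}\la\le C\la^{\ve N}$ for $|k|\le N$. By (a) again, $|y|\le C\la^{\ve N}$ on $[-1,1]$.

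\smallskip
\emph{Step 5: conclusion.} By (P) and Steps 3 and 4, the set $F_r(g_\la,\cU\cap\cW)$ lies within CC distance $\varrho\ceq C\la^{\ve N/\iota}$ of a union of $C\la^{-2m}$ horizontal curves of bounded length. The $\varrho$-neighbourhood of each curve is covered by $C/\varrho$ balls of radius $2\varrho$. Hence
\[
\cH^\beta_\infty(F_r(g_\la,\cU\cap\cW))\le C\la^{-2m+\ve N(\beta-1)/\iota},
\]
which tends to $0$ by \eqref{eq_choice}.
\end{proof}

\section{Proof of Theorem\texorpdfstring{~\ref{teo_ae}}{ 1.3}}\label{sec_ae}
In this section $\alpha$ is as in Theorem~\ref{teo_ae}. Until the final proof, constants depend only on $n$ and $\alpha$. We write $\R^n=\R_t\times\R^m_x$, $I\ceq[-1,1]$ and $Z\ceq[-1,1]^{2m}$, and we denote the Euclidean metric by $e$. We will use the classical fact that unit speed minimizers of a $C^1$ Riemannian metric are $C^2$ solutions of the geodesic equation; see \cite{SS}. The theorem follows by rescaling from a local statement.

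\begin{prop}\label{prop_local}
Let $g-e$ be supported in the ball $B(0,300n)$, with $\|g-e\|_{C^{1,\alpha}}\le\eta$ and $\eta$ sufficiently small. Then, for every $z=(x,v)\in Z$ outside a set of measure $C\eta^2$, there exists $\gamma_z\in C^2(I;\R^m)$ with $\gamma_z(0)=x$, $\dot\gamma_z(0)=v$ and $|\ddot\gamma_z|\le C\eta$ whose graph is a $g$-minimizer.
\end{prop}

For a $C^1$ function $u$ on an interval $J\subseteq I$ we set $\|u\|_J\ceq\sup_J|u|+\int_J|\dot u|$. This norm is submultiplicative, and integration by parts gives
\begin{equation}\label{eq_bv}
\Big|\int_Juh\,dt\Big|\le\|u\|_J\sup_{J'\subseteq J}\Big|\int_{J'}h\,dt\Big|,
\end{equation}
where $J'$, here and below, ranges over intervals.

\begin{defi}
Let $E\subseteq Z$ be compact and let $z\mapsto\gamma_z$ be a continuous map from $E$ to $C^1(I;\R^m)$ with $(\gamma_z(0),\dot\gamma_z(0))=z$. We say that the family $(\gamma_z)_{z\in E}$ is \emph{straight} if every difference $y=\gamma_z-\gamma_{z'}$ satisfies
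\begin{equation}\label{eq_straight}
|\dot y(t)-\dot y(s)|\le\delta\|y\|_{[s,t]}\qquad\text{for all }[s,t]\subseteq I,\qquad\text{where }\delta\ceq\frac1{100m}.
\end{equation}
Given a function $f(t,x)$, a curve $\gamma$, a scale $\la>0$ and an interval $J\subseteq I$, we define
\[
[f]_{\gamma,\la,J}\ceq\sup\Big\{\Big|\int_{J'}b(t)f(t,\gamma(t)+u(t))\,dt\Big|:\ J'\subseteq J,\ \|b\|_{J'}\le1,\ \|u\|_{J'}\le4\la\Big\}.
\]
For vector-valued $f$ we sum over the components.
\end{defi}

Let $\la_j\ceq2^{-j}$ for $j\geq 0$. We say that $f\in L^2(I\times\R^m)$ has \emph{frequency $2^j$} if its Fourier transform in $x$ is supported in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$, or in $\{|\xi|\le2\}$ when $j=0$. If $f$ is supported in $B(0,300n)$ and has H\"older norm of order $\beta\in\{\alpha,1+\alpha\}$ at most $C\eta$, then its Littlewood--Paley decomposition $f=\sum_{j\ge0}f_j$ in the variable $x$ satisfies
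\begin{equation}\label{eq_lp}
\|\nabla^lf_j\|_{L^2}+\|\nabla^lf_j\|_{L^\infty}\le C\eta\la_j^{\beta-l},\qquad l=0,1,2.
\end{equation}
The next lemma says that integration along a straight family gains almost half a derivative.

\begin{lem}\label{lem_avg}
If $(\gamma_z)_{z\in E}$ is straight and $f$ has frequency $2^j$, then for every interval $J\subseteq I$
\[
\int_E[f]^2_{\gamma_z,\la_j,J}\,dz\le C(j+1)^3\la_j\|f\|^2_{L^2(J\times\R^m)}.
\]
\end{lem}

\begin{proof}
Write $\la=\la_j$. For $y=\gamma_z-\gamma_{z'}$, condition \eqref{eq_straight} gives $|\dot y(t)-\dot y(0)|\le\delta(|y(0)|+2\sup|\dot y|)$, and hence
\begin{equation}\label{eq_affine}
|\dot y(t)-\dot y(0)|\le4\delta\big(|y(0)|+|\dot y(0)|\big)\qquad\text{for all }t\in I.
\end{equation}
If $\dot y(0)=0$, it follows that $|y(t)|\geq|y(0)|/2$. Thus, for fixed $t$ and $v$ and every Borel function $h\geq0$,
\begin{equation}\label{eq_density}
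\int_{\{x:(x,v)\in E\}}h(\gamma_{(x,v)}(t))\,dx\le2^m\int_{\R^m}h.
\end{equation}

\emph{Step 1.} We claim that
\begin{equation}\label{eq_avg}
\int_E\Big|\int_If(t,\gamma_z(t))\,dt\Big|^2dz\le C(j+1)\la\|f\|_{L^2}^2.
\end{equation}
For $j=0$ this follows from \eqref{eq_density}, so let $j\ge1$. Splitting $f$ into $m$ pieces and permuting coordinates, we may assume that its spectrum lies in $\{|\xi_1|\geq|\xi|/\sqrt m\}$. Then $f=f*\phi_\la$, where $\phi_\la=\la^{-m}\phi(\cdot/\la)$ and $\phi$ is a fixed real even Schwartz function with spectrum in
\[
\Sigma\ceq\{1/4\le|\xi|\le4,\ |\xi_1|\geq|\xi|/(2\sqrt m)\}.
\]
We freeze $v_2,\dots,v_m$ and prove the bound on each of the resulting slices of $E$. On a slice, the operator $Tf(z)\ceq\int_I(f*\phi_\la)(t,\gamma_z(t))\,dt$ is such that $TT^*$ has the symmetric kernel
\[
\mathcal K(z,z')=\la^{-m}\int_I\Psi(y(t)/\la)\,dt,\qquad\Psi\ceq\phi*\phi,\quad y\ceq\gamma_z-\gamma_{z'}.
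\]
Here $\dot y(0)=\mu e_1$, with $\mu\ceq v_1-v_1'$. Setting $\omega(u)\ceq\la^{-m}(1+|u|/\la)^{-m-1}$, we show that
\begin{equation}\label{eq_kernel}
|\mathcal K(z,z')|\le C\min\Big\{1,\frac\la{|\mu|}\Big\}\Big(\omega(y(-1))+\omega(y(1))+\int_I\omega(y(t))\,dt\Big).
\end{equation}
This is clear if $|\mu|\le\la$. If $|y(0)|\geq4|\mu|$, then $|y|\geq|\mu|$ on $I$ by \eqref{eq_affine}, and \eqref{eq_kernel} follows from the decay of $\Psi$.

In the remaining case \eqref{eq_affine} gives $|\dot y-\mu e_1|\le20\delta|\mu|$ on $I$. Let $s\in I$ be a minimum point of $|y|$, and let $w\ceq\dot y(s)$. Since $|\mu||t-s|\le2|y(t)-y(s)|\le4|y(t)|$, condition \eqref{eq_straight} implies
\begin{equation}\label{eq_cross}
|\dot y(t)-w|\le C\big(|y(s)|+|\mu||t-s|\big)\le C|y(t)|.
\end{equation}
On $\Sigma$ we have $|\xi\cdot w|\geq|\mu||\xi|/(4\sqrt m)$. Dividing Fourier transforms, we find a Schwartz function $\Phi$ with $w\cdot\nabla\Phi=|\mu|\Psi$, whose seminorms are bounded independently of $z,z'$ and $\la$. Then
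\[
|\mu|\,\Psi(y/\la)=\la\frac d{dt}\Phi(y/\la)-\nabla\Phi(y/\la)\cdot(\dot y-w).
\]
By \eqref{eq_cross} the last term is at most $C\la(1+|y|/\la)^{-m-1}$ in modulus. Integrating over $I$ proves \eqref{eq_kernel}.

Now integrate \eqref{eq_kernel} first in $x'$, using \eqref{eq_density}, and then in $v_1'$. The result is at most
\[
C\int_{-2}^2\min\{1,\la/|\mu|\}\,d\mu\le C(j+1)\la,
\]
and Schur's test gives \eqref{eq_avg}.

\emph{Step 2.} We pass to subintervals by the Rademacher--Menshov argument. Bisect $J$ repeatedly, $j$ times. Every $J'\subseteq J$ is a disjoint union of at most two dyadic intervals of each generation and at most two intervals of length at most $2\la$. By the Cauchy--Schwarz inequality,
\[
\sup_{J'\subseteq J}\Big|\int_{J'}f(t,\gamma_z)\,dt\Big|^2\le C(j+1)\sum_{J''}\Big|\int_{J''}f(t,\gamma_z)\,dt\Big|^2+C\la\int_J|f(t,\gamma_z)|^2dt,
\]
where $J''$ runs over the dyadic intervals of generations $0,\dots,j$. Apply \eqref{eq_avg} to each $f\mathbf 1_{J''}(t)$, and \eqref{eq_density} to the last term. The integral over $E$ of the left-hand side is then at most $C(j+1)^3\la\|f\|^2_{L^2(J\times\R^m)}$.

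\emph{Step 3.} The function $f(t,\cdot)$ is entire. Expanding $f(t,\gamma_z+u)$ in powers of $u$ and using \eqref{eq_bv}, we get
\[
[f]_{\gamma_z,\la,J}\le\sum_{\nu\in\mathbb N^m}\frac{(4\la)^{|\nu|}}{\nu!}\sup_{J'\subseteq J}\Big|\int_{J'}\partial_x^\nu f(t,\gamma_z)\,dt\Big|.
\]
Each $\partial_x^\nu f$ has frequency $2^j$, and $\|\partial^\nu_xf(t,\cdot)\|_{L^2}\le(2/\la)^{|\nu|}\|f(t,\cdot)\|_{L^2}$. We conclude by Step 2 and Minkowski's inequality, since $\sum_\nu8^{|\nu|}/\nu!<\infty$.
\end{proof}

We now construct a straight family of geodesics, adding one frequency at a time.

\begin{lem}\label{lem_family}
Under the assumptions of Proposition~\ref{prop_local}, there is a straight family $(\gamma_z)_{z\in E}$, with $|Z\setminus E|\le C\eta^2$ and $|\ddot\gamma_z|\le C\eta$, whose graphs solve the geodesic equation up to reparametrization.
\end{lem}

\begin{proof}
With $w=(w^0,\dots,w^m)=(1,\dot\gamma)$, the geodesic equation for graphs reads $\ddot\gamma_i=\sum_{k,l}(\dot\gamma_i\Gamma^0_{kl}-\Gamma^i_{kl})w^kw^l$. We write it as
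\[
\ddot\gamma=a(t,\gamma)P(\dot\gamma),
\]
where $P$ is a vector of monomials and the matrix $a$ satisfies \eqref{eq_lp} with $\beta=\alpha$. We modify $P$ outside $[-2,2]^m$ to make it smooth and compactly supported; this is harmless, because all the curves below have $|\ddot\gamma|\le C\eta$. Let $a_{\le k}\ceq a_0+\dots+a_k$, and let $\gamma^k_z$ solve $\ddot\gamma=a_{\le k}(t,\gamma)P(\dot\gamma)$ with initial datum $z$. The curves $\gamma_z^{-1}(t)\ceq x+tv$ form a straight family.

Fix $\ve\in(0,\alpha-\frac12)$ and a small constant $\rho>0$. Define compact sets by $E_{-1}\ceq Z$ and
\[
E_k\ceq\big\{z\in E_{k-1}:\ [a_k]_{\gamma_z^{k-1},\la_k,I}+\la_k[\nabla a_k]_{\gamma_z^{k-1},\la_k,I}\le\rho\la_k^{1+\ve}\big\}.
\]
Suppose that $z\in E_j$ and $\|\zeta-\gamma^{j-1}_z\|_I\le2\la_j$. Then
\begin{equation}\label{eq_key}
\Big|\int_J\big(a_j(t,\zeta+y)-a_j(t,\zeta)\big)b\,dt\Big|\le C\rho\la_j^\ve\|b\|_J\|y\|_J
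\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[(i)] $\|y\|_J\le\la_j$;
\item[(ii)] $\|\zeta+y-\gamma_{z'}^{j-1}\|_I\le2\la_j$ for some $z'\in E_j$.
\end{itemize}
In case (i), write the difference as $\int_0^1\nabla a_j(t,\zeta+sy)\cdot y\,ds$ and use the bound on $[\nabla a_j]$. In case (ii) we may assume $\|y\|_J>\la_j$, and we estimate the two terms separately by $C\rho\la_j^{1+\ve}\|b\|_J$.

We claim that, if $\rho$ and $\eta$ are small enough, then for every $k\geq0$
\begin{equation}\label{eq_cauchy}
\sup_I|\dot\gamma_z^k-\dot\gamma_z^{k-1}|\le\la_k/6\quad\text{and hence}\quad\|\gamma_z^k-\gamma_z^{k-1}\|_I\le\la_k/2\qquad\text{for }z\in E_k.
\end{equation}
Assume this for all smaller indices, and put $\zeta=\gamma_z^{k-1}$ and $y=\gamma_z^k-\zeta$. Then $\|\zeta-\gamma_z^{j-1}\|_I\le2\la_j$ for all $j\le k$, and
\begin{equation}\label{eq_diff}
\ddot y=\big(a_{\le k}(t,\zeta+y)-a_{\le k}(t,\zeta)\big)P(\dot\zeta)+a_{\le k}(t,\zeta+y)\big(P(\dot\zeta+\dot y)-P(\dot\zeta)\big)+a_k(t,\zeta)P(\dot\zeta).
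\end{equation}
Let $J=[-T,T]\subseteq I$ be maximal with $\|y\|_J\le\la_k$, and note that $\|P(\dot\zeta)\|_I\le C$. Integrate \eqref{eq_diff} from $0$. We use \eqref{eq_key}, case (i), for the first term, the bound $|a_{\le k}|\le C\eta$ for the second, and the definition of $E_k$ for the third. This gives $|\dot y|\le C(\rho+\eta)\la_k\le\la_k/6$ on $J$, with $C$ independent of $k$. So $\|y\|_J\le\la_k/2$, which forces $J=I$ and proves \eqref{eq_cauchy}.

Next, let $z,z'\in E_k$, $\zeta=\gamma_z^k$ and $y=\gamma^k_{z'}-\zeta$. Then \eqref{eq_diff} holds without its last term, and by \eqref{eq_cauchy} case (ii) applies for every $j\le k$. Hence $|\dot y(t)-\dot y(s)|\le C(\rho+\eta)\|y\|_{[s,t]}$, and $(\gamma^k_z)_{z\in E_k}$ is straight if $\rho$ and $\eta$ are small. This fixes $\rho$.

By Lemma~\ref{lem_avg} for the family $(\gamma_z^{k-1})_{z\in E_{k-1}}$, \eqref{eq_lp} and Chebyshev's inequality,
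\[
|E_{k-1}\setminus E_k|\le C\eta^2(k+1)^3\la_k^{2\alpha-1-2\ve}.
\]
So $E\ceq\bigcap_kE_k$ satisfies $|Z\setminus E|\le C\eta^2$. By \eqref{eq_cauchy} the curves $\gamma^k_z$ converge in $C^1$, uniformly in $z\in E$. The limits form a straight family, and they solve the equation because $a_{\le k}\to a$ uniformly.
\end{proof}

The following estimate replaces the second variation. Along a typical curve of the family, a $C^{1,\alpha}$ function has a quadratic Taylor remainder, for all variations simultaneously.

\begin{lem}\label{lem_taylor}
Let $(\gamma_z)_{z\in E}$ be straight, and let $f$ be supported in $B(0,300n)$ with $\|f\|_{C^{1,\alpha}}\le\eta$. There is a function $\Lambda$ with $\|\Lambda\|_{L^2(E)}\le C\eta$ such that
\[
\Big|\int_Ib\,\big(f(t,\gamma_z+y)-f(t,\gamma_z)-\nabla f(t,\gamma_z)\cdot y\big)\,dt\Big|\le\Lambda(z)\|b\|_I\int_I|\dot y|^2dt
\]
for all $z\in E$, all $b\in C^1(I)$ and all $y\in C^1(I;\R^m)$ with $y(\pm1)=0$.
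\end{lem}

\begin{proof}
Assume $\|b\|_I\le1$ and let $R\ceq\|\dot y\|_{L^2}$, so that $\sup|y|\le R$ and $\|y\|_I\le3R$. It suffices to prove the estimate for each piece $f_j$, with functions $\Lambda_j$ that are independent of $b$ and $y$ and satisfy $\sum_j\|\Lambda_j\|_{L^2(E)}\le C\eta$. Write $\la=\la_j$ and
\[
\Lambda_j^0(z)\ceq\sum_{l=0}^2\la^{l-2}[\nabla^lf_j]_{\gamma_z,\la,I}.
\]
By Lemma~\ref{lem_avg} and \eqref{eq_lp}, $\|\Lambda^0_j\|_{L^2(E)}\le C\eta(j+1)^{3/2}\la^{\alpha-1/2}$.

If $R\le\la$, we write the remainder as $\int_0^1(1-s)\nabla^2f_j(t,\gamma_z+sy)[y,y]\,ds$ and obtain the bound $C\Lambda_j^0R^2$. If $R>\la$, the terms containing $f_j(t,\gamma_z)$ and $\nabla f_j(t,\gamma_z)\cdot y$ contribute at most $C\Lambda_j^0(\la^2+\la R)\le C\Lambda^0_jR^2$. We are left with
\[
S\ceq\int_Ib\,f_j(t,\gamma_z+y)\,dt,\qquad R>\la.
\]
Fix a small $\ve>0$. If $R^2\geq\la^{1+\alpha-\ve}$, then \eqref{eq_lp} gives $|S|\le C\eta\la^\ve R^2$. Otherwise, let $N$ be the power of $2$ with $R\le N\la<2R$, so that
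\begin{equation}\label{eq_N}
1\le N\le2\la^{-(1-\alpha+\ve)/2}.
\end{equation}
Divide $I$ into $N$ equal intervals $J$. Fix a $\la$-net $G$ of the ball $\{|u|\le N\la\}\subseteq\R^m$ with at most $CN^m$ points, and define
\[
M_J(z)\ceq\max_{u\in G}\,[f_j(\cdot,\cdot+u)]_{\gamma_z,\la,J}.
\]
Bounding the maximum of the squares by their sum, and applying Lemma~\ref{lem_avg} on each $J$, we get
\begin{equation}\label{eq_MJ}
\int_E\sum_JM_J^2\,dz\le CN^m(j+1)^3\la\|f_j\|_{L^2}^2\le C\eta^2N^m(j+1)^3\la^{3+2\alpha}.
\end{equation}
Each $J$ splits into $n_J\le1+\la^{-1}\int_J|\dot y|$ intervals $J'$ with $\int_{J'}|\dot y|\le\la$. On each of these, $\|y-u\|_{J'}\le3\la$ for some $u\in G$. Hence $|S|\le\sum_Jn_JM_J$. Moreover, by the Cauchy--Schwarz inequality,
\[
\sum_Jn_J^2\le2N+\frac{4R^2}{N\la^2}\le6N.
\]
It follows that $|S|\le C\Lambda_{j,N}R^2$, where $\Lambda_{j,N}\ceq(N\la)^{-2}N^{1/2}(\sum_JM_J^2)^{1/2}$ does not depend on $b$ or $y$. By \eqref{eq_MJ},
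\[
\|\Lambda_{j,N}\|_{L^2(E)}\le C\eta(j+1)^{3/2}N^{(n-4)/2}\la^{\alpha-1/2}.
\]
If $n\le4$, the factor $N^{(n-4)/2}$ is at most $1$. If $n\geq5$, by \eqref{eq_N} the total exponent of $\la$ is at least
\[
\alpha-\frac12-\frac{(n-4)(1-\alpha+\ve)}4=\frac{n\alpha-(n-2)-(n-4)\ve}{4},
\]
which is positive for small $\ve$ because $\alpha>1-2/n$. There are at most $C(j+1)$ values of $N$. So in both cases $\Lambda_j\ceq C\big(\Lambda_j^0+\eta\la^\ve+\sum_N\Lambda_{j,N}\big)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_local}]
Take the family given by Lemma~\ref{lem_family}, and let $\Lambda$ be the sum of the functions that Lemma~\ref{lem_taylor} associates with the coefficients $f_{kl}$ of $g-e$. Let $z\in E$ and $\gamma=\gamma_z$. A minimizer joining the endpoints of the graph of $\gamma$ has bounded length and, by the geodesic equation, Euclidean curvature at most $C\eta$. It is therefore the graph of $\gamma+y$, where $y(\pm1)=0$ and $|\dot y|\le C\eta$.

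Let $L(t,x,v)$ be the $g$-norm of $(1,v)$ at $(t,x)$. For bounded $v$, it is uniformly convex in $v$, and $L_v$ is $C\eta$-Lipschitz in $x$. Thus, for some $c>0$,
\[
L(t,\gamma+y,\dot\gamma+\dot y)\geq L(t,\gamma+y,\dot\gamma)+L_v\cdot\dot y+c|\dot y|^2-C\eta|y||\dot y|.
\]
Here and below, omitted arguments are $(t,\gamma,\dot\gamma)$. Expanding the square root, we also have
\[
L(t,\gamma+y,\dot\gamma)=L+L_x\cdot y+\sum_{k,l}b^{kl}\big(f_{kl}(t,\gamma+y)-f_{kl}(t,\gamma)-\nabla f_{kl}(t,\gamma)\cdot y\big)+O(\eta^2|y|^2),
\]
where $b^{kl}\ceq w^kw^l/(2L)$ and $w=(1,\dot\gamma)$, so that $\|b^{kl}\|_I\le C$. The Euler--Lagrange equation for $\gamma$ gives $\int_I(L_x\cdot y+L_v\cdot\dot y)\,dt=0$. Integrating and using Lemma~\ref{lem_taylor}, we obtain
\[
0\geq\int_I\big(L(t,\gamma+y,\dot\gamma+\dot y)-L\big)\,dt\geq\big(c-C\eta-C\Lambda(z)\big)\int_I|\dot y|^2dt.
\]
For small $\eta$ this forces $y=0$, unless $\Lambda(z)\geq c/(2C)$. By Chebyshev's inequality, the latter happens on a set of measure $O(\eta^2)$.
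\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo_ae}]
We may assume that $K$ lies in a chart and that $r$ is small; constants now depend also on $g$ and $K$. Call a unit vector \emph{good} if it is the velocity, at the midpoint, of a minimizer of length $2r$. By the geodesic equation and the Arzel\`a--Ascoli theorem, the good vectors over a compact neighbourhood of $K$ form a closed set.

Given $q\in K$, choose affine coordinates centered at $q$ in which $(2r)^{-2}g$ equals $e$ at the origin. Cutting off $(2r)^{-2}g-e$ between the radii $100n$ and $200n$, we obtain a metric $\tilde g$ on $\R^n$ with $\|\tilde g-e\|_{C^{1,\alpha}}\le Cr$. Apply Proposition~\ref{prop_local} to $\tilde g$, letting each of the $2n$ signed coordinates play the role of $t$, and translating it by any $t_0\in[-1,1]$. The resulting minimizers lie in $B(0,3\sqrt n)$ and have $\tilde g$-length at most $5\sqrt n$, so no curve leaving $B(0,100n)$ can compete with them. Hence they also minimize for $g$, and each of their two halves has $g$-length at least $r$.

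These choices of $t$ account for all directions over the cube $[-1,1]^n$. By Fubini's theorem, the unit vectors over this cube that are not good have Liouville measure, computed for $g$, at most $Cr^{n+2}$. Covering $K$ by $Cr^{-n}$ such cubes proves the bound on unit vectors. If $\diam(B(p,r))<2r$, no unit vector at $p$ is good, which gives the bound on the volume. Finally, a vector that is good for $r$ is good for all smaller radii, and the last assertion follows by letting $r\searrow0$.
\end{proof}

\appendix
\section{Engel distributions}\label{app_engel}
An Engel distribution is a rank two distribution on a $4$-manifold with growth vector $(2,3,4)$ everywhere. By Engel's theorem (see \cite{Mo}), all such distributions are locally equivalent. We may thus work in coordinates $(x,y,z,w)$ in which $\Delta$ is spanned by $X=\partial_x+y\partial_z+y^2\partial_w$ and $Y=\partial_y$. Inequality \eqref{eq_ls} below is the mechanism of \cite{LS}; the rest of the proof checks that it absorbs the H\"older errors.

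\begin{proof}[Proof of Proposition~\ref{prop_engel}]
The translations in $x,z,w$ and the maps
\[
(x,y,z,w)\mapsto(x,\,y+a,\,z+ax,\,w+2az+a^2x),\qquad a\in\R,
\]
preserve $X$ and $Y$ and generate a transitive group. So we may assume $q=0$, with all constants locally uniform in $q$. It suffices to show that $\gamma(t)=(t,0,0,0)$, $|t|\le T$, is minimizing for some uniform $T>0$.

Let $c$ be a horizontal curve with the same endpoints and $L_g(c)\le L_g(\gamma)$. For small $T$ it stays in the chart. Parametrize it on $[0,\ell]$ so that $\dot x^2+\dot y^2=1$; then $\ell\le CT$. Put
\[
D\ceq\int_0^\ell(1-\dot x)\,ds,\qquad S\ceq\int_0^\ell y^2ds,\qquad h\ceq(S/\ell)^{1/2}.
\]
Since $w$ vanishes at both ends, $\int y^2\dot x\,ds=0$, and hence $S=\int y^2(1-\dot x)\,ds\le D\max y^2$. Since $y$ is $1$-Lipschitz and vanishes at both ends, $\max|y|^3\le\frac32S$. Therefore
\begin{equation}\label{eq_ls}
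S\le\tfrac94D^3,\qquad\text{and so}\qquad\ell h^{2/3}=\ell^{2/3}S^{1/3}\le CT^{2/3}D.
\end{equation}

Let $A\ceq|X|_g$ and $B\ceq g(X,Y)/|X|_g$. The $g$-angle between $\dot c$ and $X$ is comparable with the Euclidean angle between $(\dot x,\dot y)$ and $(1,0)$. Thus, for some $c_0>0$,
\[
|\dot c|_g\geq A\dot x+B\dot y+c_0(1-\dot x).
\]
Let $A_0(x)$ and $B_0(x)$ be the values of $A$ and $B$ at $(x,0,0,0)$. Along $c$ we have $|z|,|w|\le\int|y|\,ds\le\ell h$. By H\"older's inequality, replacing $A,B$ by $A_0,B_0$ changes $\int(A\dot x+B\dot y)\,ds$ by at most $C\ell h^{2/3}$. Clearly $\int A_0\dot x\,ds=L_g(\gamma)$.

If $h=0$, then $\int B_0\dot y\,ds=0$. Otherwise, mollifying $B_0$ at scale $h$ gives a function $B_h$ with $|B_h-B_0|\le Ch^{2/3}$ and $|B_h'|\le Ch^{-1/3}$, and an integration by parts yields
\[
\Big|\int_0^\ell B_0\dot y\,ds\Big|\le C\ell h^{2/3}+Ch^{-1/3}\int_0^\ell|y|\,ds\le C\ell h^{2/3}.
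\]
By \eqref{eq_ls} we conclude that $L_g(c)\geq L_g(\gamma)+(c_0-CT^{2/3})D\geq L_g(\gamma)$ for small $T$.
\end{proof}

\end{document}
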